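# The Optimal Distortion of Duality in Monotonic Analysis over Cones

Claude

*Autonomous unpublished manuscript*

The polar of an increasing and co-radiant (ICR) function is decreasing. We ask how nearly this polarity can be turned into a duality between the ICR functions on a cone $C$ and those on a second convex cone, of any dimension, whose order is compatible with addition. The transforms allowed are order reversing and homogeneous of degree $-1$. If $C\subset\mathbb R^n$, $n\ge 3$, is an open convex cone ordered by its pointed closure, there is such a duality with multiplicative distortion $n-1$, and for a Baire generic $C$ no smaller distortion is possible. For a hyperplane section of a cone of positive continuous functions no finite distortion is possible. The factor $n-1$ is also generically optimal for changes of variable, where it is attained by Vinberg's map onto the dual cone.

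*Keywords:* Monotonic analysis, ICR functions, Polar functions, Approximate duality, Gauge-reversing maps, Generic convex cones

*2020 Mathematics Subject Classification:* 26B25, 26A48, 46B40, 52A20

## 1. Introduction

The conjugate of a convex function is again convex. Conjugation is thus an order reversing bijection between two classes of the same kind, and this property essentially characterizes it [1]. Monotonic Analysis over $\mathbb R^n_{++}$ (see [10]) has a similar symmetry: if $f$ is *increasing and co-radiant* (ICR), then so is $x\mapsto 1/f(1/x_1,\dots,1/x_n)$.

Dutta, Martínez-Legaz and Rubinov [2] developed the theory of ICR functions over general ordered cones. They obtained a supremal and an infimal generator, and introduced a polar function $f^\nabla$, which equals $1/f$ exactly when $f$ is ICR. This polar is decreasing. To regard it as an ICR function one needs a second cone carrying the reversed order. The axioms of [2] are weak enough to supply such a cone, but its order need not be compatible with addition. In this paper we determine how much is lost when that compatibility is required.

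The case without loss is understood for changes of variable. Kai [3] showed that, among homogeneous cones, Vinberg's map onto the dual cone reverses the order only for the symmetric ones. Walsh [13] proved that a proper open convex cone of finite dimension admits a gauge-reversing bijection onto such a cone if and only if it is symmetric. Roelands and Tiersma [9] extended this characterization to complete order unit spaces. These theorems do not measure the failure on other cones, and we know of no earlier lower bound for it.

We allow arbitrary order reversing transforms of degree $-1$ between the two classes of ICR functions. The distortion is the product of the multiplicative errors made by the two biconjugations. Our main result is that, for open convex cones in $\mathbb R^n$ ordered by their pointed closures, the worst-case optimal distortion is exactly $n-1$. The second cone may have any dimension, in both the upper and the lower bound. Moreover, the worst case is the generic one in the sense of Baire.

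The lower bound comes from an asymmetry of convex cones. A family indexed by a tree which increases along branches, up to a constant factor, can be made exactly increasing by summing over ancestors. The cost is only linear in the depth. We construct cones in which the corresponding correction of a decreasing family has exponential cost. To apply this to transforms of functions we adapt an idea of Lochmann [5], who showed that approximate isomorphisms of lattices of Lipschitz functions almost preserve the elementary functions. Here the constant in that step has to be controlled exactly.

Section 2 recalls the facts needed from [2] and defines distortion. Section 3 contains the upper bound. The obstruction is established in Section 4 and applied in Section 5 to generic cones and to two explicit examples. Section 6 treats changes of variable.

Empty suprema and infima of nonnegative functions are $0$ and $+\infty$, respectively. We put $1/0:=+\infty$ and $1/(+\infty):=0$, and inside a supremum $0/0:=0$.

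## 2. Preliminaries: ICR functions and approximate dualities

A cone is a nonempty subset $C\neq\{0\}$ of a real vector space which is invariant under multiplication by positive numbers. An *ordered cone* is a cone with a partial order satisfying the following assumption, which collects Assumptions 2.1–2.4 of [2].

**Assumption 2.1.** Let $x,y\in C$. If $x\le y$ then $\lambda x\le\lambda y$ for all $\lambda>0$. One has $\lambda x\le x$ for $0<\lambda\le1$. If $\lambda_jy\le x$ and $\lambda_j\to1$ then $y\le x$. If $0\in C$ then $0\le x$.

An ordered cone $K$ is called *additive* if it is convex and
$$p\le p+q,\qquad p\le q\implies p+r\le q+r\qquad(p,q,r\in K).$$
Every convex cone of nonnegative elements of an ordered vector space is additive.

A *regular cone* is a nonempty open convex cone $C\subset\mathbb R^n$, $n\ge2$, whose closure $\overline C$ contains no line. It is ordered by $x\le y\iff y-x\in\overline C$.

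A function $f:C\to[0,+\infty]$ is ICR if it is increasing and $f(\lambda x)\ge\lambda f(x)$ for $0<\lambda\le1$. The set of these functions is denoted by $\mathrm{ICR}(C)$. An increasing function which is positively homogeneous of degree one is called IPH. Put
$$l(x,y):=\sup\{\lambda>0:\lambda y\le x\},\qquad u(x,y):=1/l(y,x),$$
$$c_y(x)=c(x,y):=\min\{l(x,y),1\},\qquad d_y(x)=d(x,y):=\max\{u(x,y),1\}.$$
For $\lambda>0$ one has $l(x,y)\ge\lambda\iff\lambda y\le x$ and $u(x,y)\le\lambda\iff x\le\lambda y$. The two generators and the sup-polar function are
$$\mathcal L(C):=\{\gamma c_y:y\in C,\ \gamma>0\},\qquad \mathcal U(C):=\{\gamma d_y:y\in C,\ \gamma>0\},\qquad f^\nabla(y):=\sup_{x\in C}\frac{c(x,y)}{f(x)}.$$

**Theorem 2.2** ([2, Sections 2–4]). *Let $C$ be an ordered cone. Then $\mathrm{ICR}(C)$ contains $\mathcal L(C)$ and $\mathcal U(C)$ and is closed under pointwise suprema and infima. Each $f\in\mathrm{ICR}(C)$ is the supremum of a subset of $\mathcal L(C)$ and the infimum of a subset of $\mathcal U(C)$. It satisfies $f^\nabla=1/f$ and, for $y\in C$ and $\gamma>0$,*
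$$\gamma c_y\le f\iff\gamma\le f(y),\qquad f\le\gamma d_y\iff f(y)\le\gamma.\tag{1}$$

**Definition 2.3.** Let $C$ and $K$ be ordered cones. A *duality of distortion at most $D$* between $C$ and $K$ is a pair of mappings $T:\mathrm{ICR}(C)\to\mathrm{ICR}(K)$ and $S:\mathrm{ICR}(K)\to\mathrm{ICR}(C)$ with two properties. First, for all $\lambda>0$,
$$f\le\lambda f'\implies Tf'\le\lambda Tf,\qquad g\le\lambda g'\implies Sg'\le\lambda Sg.\tag{2}$$
Second, there are positive constants $\alpha_1,\beta_1,\alpha_2,\beta_2$ such that, for all $f$ and $g$,
$$\alpha_1f\le STf\le\beta_1f,\qquad\alpha_2g\le TSg\le\beta_2g,\qquad\frac{\beta_1}{\alpha_1}\cdot\frac{\beta_2}{\alpha_2}\le D.\tag{3}$$
We denote by $\delta(C)$ the infimum of the numbers $D$ for which such a duality exists with some additive cone $K$.

Condition (2) says that $T$ and $S$ are order reversing and homogeneous of degree $-1$. Since constant functions are ICR, both ratios in (3) are at least $1$.

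A mapping $J:C\to K$ is called *gauge-reversing* if $J(\lambda x)=\lambda^{-1}Jx$ for $\lambda>0$ and $x\le y\iff Jy\le Jx$. We do not require it to be onto.

**Proposition 2.4.** *Let $J:C\to K$ be gauge-reversing. Then $c(Jx,Jy)=c(y,x)$, and $1/(g\circ J)\in\mathrm{ICR}(C)$ for every $g\in\mathrm{ICR}(K)$. If $J$ is a bijection, then $Tf:=1/(f\circ J^{-1})$ and $Sg:=1/(g\circ J)$ form a duality of distortion $1$.*

**Proof.** The inequality $\lambda Jy\le Jx$ is equivalent to $\lambda x\le y$, which gives the first assertion. The function $1/(g\circ J)$ is increasing. It is co-radiant because $g(Jx)=g(\lambda J(\lambda x))\ge\lambda g(J(\lambda x))$ for $0<\lambda\le1$. For the last assertion, apply this to both $J$ and $J^{-1}$. □

**Example 2.5.** Inversion is a gauge-reversing bijection of $\mathbb R^n_{++}$, of the cone of positive definite matrices, and of the cone of strictly positive continuous functions on a compact space. So $\delta(C)=1$ for these cones.

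**Example 2.6.** Let $C$ be any ordered cone in a normed space with $0\notin C$, and let $Jx:=x/\|x\|^2$. Let $K$ be the set $C$ with the order $p\le'q\iff Jq\le Jp$. Since $J$ is an involution of degree $-1$, this order satisfies Assumption 2.1, and $J:C\to K$ is a gauge-reversing bijection. The lower bounds below are therefore due to the additivity of $K$.

## 3. A duality of distortion $n-1$

In this section $C\subset\mathbb R^n$ is a regular cone with boundary $\partial C$. We use $l(w,x)$ and $u(w,x)$ also for $w\in\overline C$ and $x\in C$. They are the minimum and the maximum of $\langle p,w\rangle/\langle p,x\rangle$ over a compact base of the dual cone. Hence they are continuous on $\overline C\times C$, and $u(\cdot,x)$ is sublinear.

The next lemma with the factor $n$, on all of $\overline C$, follows from the classical argument with a basis of maximal determinant. The factor $n$ is then sharp, as the sum of the coordinates on $\mathbb R^n_+$ shows. We need the gain of one unit on the boundary.

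**Lemma 3.1.** *Let $q:\overline C\to[0,+\infty)$ be continuous, sublinear, increasing and positive away from $0$. Then there exists $z\in C$ such that*
$$u(w,z)\le q(w)\le(n-1)\,u(w,z)\qquad(w\in\partial C).\tag{4}$$

**Proof.** The set $P:=\{w\in\overline C:q(w)\le1\}$ is compact and convex. For $x\in C$ let $\kappa(x):=\max_{w\in P}u(w,x)$, and let $M(x)$ be the set of maximizers. We first find $x\in C$ with $x\in\operatorname{conv}M(x)$.

Fix $e\in P\cap C$ and define a continuous mapping $r:P\to C$ by
$$r(x):=x+\max\Big\{0,\frac1{n+2}-l(x,e)\Big\}\,e.$$
Then $x\le r(x)$ and $l(r(x),e)=\max\{l(x,e),1/(n+2)\}$. The mapping $x\mapsto\operatorname{conv}M(r(x))$ has a closed graph and nonempty compact convex values in $P$. By Kakutani's theorem it has a fixed point $x$.

By Carathéodory's theorem, $x$ is a convex combination of at most $n+1$ points of $M(r(x))$. One of them, say $w$, has weight at least $1/(n+1)$, so $w\le(n+1)x\le(n+1)r(x)$. Thus $\kappa(r(x))\le n+1$. As $e\in P$, it follows that $l(r(x),e)\ge1/(n+1)$. Therefore $r(x)=x$, as required.

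Put $z:=\kappa(x)x$. Then $u(\cdot,z)\le1$ on $P$, with equality on $M(x)$. This gives the first inequality in (4).

By the conic form of Carathéodory's theorem, $z$ lies in the closed convex cone $Q$ generated by some linearly independent $w_1,\dots,w_m\in M(x)$. Let $w\in\partial C$ with $w\le z$. Since $z\in Q$ and $w\notin\operatorname{int}Q$, the segment from $w$ to $z$ contains a point $y\in Q\setminus\operatorname{int}Q$; here the interior is taken in $\mathbb R^n$. We have $w\le y\le z$ and $y=\sum_js_jw_j$, where $s_j\ge0$ and at most $n-1$ of the $s_j$ are nonzero. From $s_jw_j\le z$ and $u(w_j,z)=1$ we get $s_j\le1$. Hence
$$q(w)\le q(y)\le\sum_js_j\le n-1.$$
The second inequality in (4) follows by homogeneity. □

For $y\in C$ let $\Phi y$ be the restriction of $u(\cdot,y)$ to $\partial C$. Let $K_C$ be the set of all nonempty finite sums of such functions, with the pointwise order. Since $\Phi(\lambda y)=\lambda^{-1}\Phi y$, this is an additive cone. It need not be finite-dimensional.

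**Proposition 3.2.** *The mapping $\Phi:C\to K_C$ is gauge-reversing. For every $p\in K_C$ there exists $z\in C$ with $\Phi z\le p\le(n-1)\Phi z$.*

**Proof.** The second assertion follows from Lemma 3.1, and clearly $x\le y$ implies $\Phi y\le\Phi x$.

Assume that $\Phi y\le\Phi x$. Put $\lambda:=l(x,y)$ and $\mu:=u(x,y)$; we must show that $\mu\le1$. If $\lambda=\mu$, then $x=\mu y$, and the claim follows from $\Phi x=\mu^{-1}\Phi y\ne0$. If $\lambda<\mu$, consider $w:=x-\lambda y\in\partial C$. We have $u(w,y)=\mu-\lambda$. Also, $w\le tx$ is equivalent to $(1-t)x\le\lambda y$, so $u(w,x)=(\mu-\lambda)/\mu$. Now $u(w,y)\le u(w,x)$ gives $\mu\le1$. □

**Theorem 3.3.** *Let $C\subset\mathbb R^n$ be a regular cone. For $f\in\mathrm{ICR}(C)$ and $g\in\mathrm{ICR}(K_C)$ define*
$$Tf(p):=\sup_{x\in C}\frac{c(p,\Phi x)}{f(x)},\qquad Sg(x):=\sup_{p\in K_C}\frac{c(p,\Phi x)}{g(p)}.$$
*Then $Tf$ and $Sg$ are ICR, $Tf\circ\Phi=f^\nabla$, and*
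$$STf=f,\qquad\frac{g}{n-1}\le TSg\le g.$$
*Hence $\delta(C)\le n-1$.*

**Proof.** The function $Tf$ is a supremum of elements of $\mathcal L(K_C)$, so it is ICR. Moreover $Sg=g^\nabla\circ\Phi=1/(g\circ\Phi)$, which is ICR by Proposition 2.4. Condition (2) is evident. The identity $c(\Phi y,\Phi x)=c(x,y)$ gives $Tf\circ\Phi=f^\nabla=1/f$, whence $STf=f$.

Next, by (1),
$$TSg(p)=\sup_{x\in C}c(p,\Phi x)\,g(\Phi x)\le g(p).$$
If $z$ is as in Proposition 3.2, then $c(p,\Phi z)=1$, and so $TSg(p)\ge g(\Phi z)\ge g(p)/(n-1)$. □

## 4. Trees and lower bounds

Let $k\ge2$ and $N\ge1$ be integers. We consider words $\sigma$ in the letters $1,\dots,k$. The length of $\sigma$ is $|\sigma|$, and $\sigma i$ is $\sigma$ followed by the letter $i$. We write $\sigma\preceq\tau$ if $\sigma$ is an initial segment of $\tau$, possibly the empty word $\emptyset$ or $\tau$ itself.

**Definition 4.1.** A *$(k,N)$-tree* in an ordered cone $C$ is a family of points $z_\sigma\in C$ and finite IPH functions $\varphi_\sigma$ on $C$, indexed by the words with $|\sigma|\le N$, such that
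$$z_\tau\le kz_\sigma\qquad(\sigma\preceq\tau),\tag{5}$$
$$\tfrac12\le\varphi_\sigma(z_\sigma)\le2,\tag{6}$$
$$\sum_{i=1}^k\varphi_{\sigma i}(x)\le\varphi_\sigma(x)+k^{-N}\qquad(|\sigma|<N,\ x\in C,\ x\le z_\sigma).\tag{7}$$

By (5), the points of a tree decrease along each branch up to a single factor $k$. The next lemma shows that replacing $k$ by a smaller factor, even just for consecutive points, has a cost exponential in $N$.

**Lemma 4.2.** *Let $(z_\sigma,\varphi_\sigma)$ be a $(k,N)$-tree and let $a,R\ge1$. If there are points $y_\sigma\in C$ with*
$$y_\sigma\le z_\sigma\le Ry_\sigma\quad(|\sigma|\le N),\qquad y_{\sigma i}\le ay_\sigma\quad(|\sigma|<N,\ 1\le i\le k),\tag{8}$$
*then $k^N\le6Ra^N$.*

**Proof.** Put $m_j:=\sum_{|\sigma|=j}\varphi_\sigma(y_\sigma)$. By (6) and (8), $m_0\le2$ and $m_N\ge k^N/(2R)$. By (8) and (7),
$$m_{j+1}\le a\sum_{|\sigma|=j}\sum_{i=1}^k\varphi_{\sigma i}(y_\sigma)\le a\,(m_j+k^{j-N}).$$
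Hence $m_N\le a^N\big(2+\sum_{j<N}k^{j-N}\big)\le3a^N$. □

We now show that a duality nearly exchanges the two generators. The argument follows the idea of [5, Lemmas 25 and 28].

**Lemma 4.3.** *Let $(T,S)$ be a duality of distortion at most $D$ between ordered cones $C$ and $K$, and let $E>D$.*

1) *For every $g\in\mathcal L(K)$ there exists $f\in\mathcal U(C)$ with $Sg\le f\le E\,Sg$.*

2) *For every $f\in\mathcal U(C)$ there exists $g\in\mathcal L(K)$ with $g\le Tf\le Eg$.*

**Proof.** *1)* Let $g=\gamma c_p$. Write $Sg=\inf_if_i$ with $f_i\in\mathcal U(C)$, and put $\psi:=\sup_iTf_i$. For each $i$ we have $S\psi\le STf_i\le\beta_1f_i$, so $S\psi\le\beta_1Sg$. This also holds if the family is empty. By (2) and (3),
$$\alpha_2g\le TSg\le\beta_1TS\psi\le\beta_1\beta_2\psi.$$
Thus $\psi(p)>\gamma/(\alpha_1E)$, and so $Tf_i(p)>\gamma/(\alpha_1E)$ for some $i$. By (1), $g\le\alpha_1E\,Tf_i$. Applying $S$ gives $\alpha_1f_i\le STf_i\le\alpha_1E\,Sg$. Take $f:=f_i$.

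*2)* Let $f=\gamma d_y$. Write $Tf=\sup_ig_i$ with $g_i\in\mathcal L(K)$, and put $\psi:=\inf_iSg_i$. For each $i$ we have $\alpha_2g_i\le TSg_i\le T\psi$, so $\alpha_2Tf\le T\psi$. Consequently
$$\alpha_1\alpha_2\psi\le\alpha_2ST\psi\le STf\le\beta_1f.$$
Thus $Sg_i(y)<E\gamma/\beta_2$ for some $i$, and $Sg_i\le(E/\beta_2)f$ by (1). Applying $T$ gives $Tf\le(E/\beta_2)TSg_i\le Eg_i$. Take $g:=g_i$. □

In order to use addition in $K$ we reparametrize the generators. For $p\in K$, $y\in C$ and $s,t>0$ put
$$G[p,s]:=\min\{l(\cdot,p),1/s\}=s^{-1}c_{p/s},\qquad F[y,t]:=\max\{u(\cdot,y),1/t\}=t^{-1}d_{y/t}.$$
These functions exhaust $\mathcal L(K)$ and $\mathcal U(C)$, respectively.

**Lemma 4.4.** *For every $\lambda>0$,*
$$G[p',s']\le\lambda G[p,s]\iff p\le\lambda p'\ \text{ and }\ s\le\lambda s',\tag{9}$$
$$F[y,t]\le\lambda F[y',t']\iff y'\le\lambda y\ \text{ and }\ t'\le\lambda t.\tag{10}$$

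**Proof.** Both $G$ and $F$ are homogeneous of degree $-1$ in the pair of parameters, so we may take $\lambda=1$. The implications $\Longleftarrow$ are clear. Evaluating the left side of (9) at $p'/s'$ gives $1/s'\le\min\{l(p',p)/s',1/s\}$, that is, $p\le p'$ and $s\le s'$. For (10), evaluate at $y'/t'$. □

**Theorem 4.5.** *Let $C$ be an ordered cone containing a $(k,N)$-tree. Then*
$$k^{N-1}\le6(N+1)\,\delta(C)^{N+4}.\tag{11}$$
*In particular, if $C$ contains a $(k,N)$-tree for every $N$, then $\delta(C)\ge k$.*

**Proof.** Let $(T,S)$ be a duality of distortion at most $D$ between $C$ and an additive cone $K$, and let $E>D$. Put $f_\sigma:=F[z_\sigma,1]$. By Lemma 4.3 there are functions $g_\sigma=G[p_\sigma,s_\sigma]$ with $g_\sigma\le Tf_\sigma\le Eg_\sigma$.

If $\sigma\preceq\tau$, then $f_\sigma\le kf_\tau$ by (5) and (10). Hence $g_\tau\le Tf_\tau\le kTf_\sigma\le kEg_\sigma$, and (9) yields
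$$p_\sigma\le kEp_\tau,\qquad s_\sigma\le kEs_\tau\qquad(\sigma\preceq\tau).\tag{12}$$
Define
$$\tilde g_\tau:=G\Big[\sum_{\sigma\preceq\tau}p_\sigma,\ \sum_{\sigma\preceq\tau}s_\sigma\Big].$$
Each sum has at most $N+1$ terms. From the additivity of $K$, (9) and (12) we obtain
$$\tilde g_{\tau i}\le\tilde g_\tau,\qquad\tilde g_\tau\le g_\tau\le(N+1)kE\,\tilde g_\tau.$$
Therefore $\tilde g_\tau\le Tf_\tau\le(N+1)kE^2\tilde g_\tau$. Applying $S$ and using (3), we get
$$S\tilde g_\tau\le S\tilde g_{\tau i},\qquad\alpha_1f_\tau\le S\tilde g_\tau\le(N+1)kE^2\beta_1f_\tau.$$

By Lemma 4.3 there are $y_\tau\in C$ and $t_\tau>0$ with $S\tilde g_\tau\le\alpha_1F[y_\tau,t_\tau]\le E\,S\tilde g_\tau$. Since $\beta_1/\alpha_1\le E$, it follows that
$$F[z_\tau,1]\le F[y_\tau,t_\tau]\le(N+1)kE^4F[z_\tau,1],\qquad F[y_\tau,t_\tau]\le E\,F[y_{\tau i},t_{\tau i}].$$
By (10), the points $y_\tau$ satisfy (8) with $R=(N+1)kE^4$ and $a=E$. Lemma 4.2 gives $k^{N-1}\le6(N+1)E^{N+4}$. Letting $E\downarrow D$ and taking the infimum over $D$ proves (11). For the last assertion take $N$-th roots and let $N\to\infty$. □

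## 5. Extremal cones

Let $n\ge3$ and fix a nonzero linear functional $h$ on $\mathbb R^n$. Let $\mathcal B$ be the set of compact convex subsets of the hyperplane $\{h=1\}$ which have dimension $n-1$. With the Hausdorff metric, $\mathcal B$ is a Baire space. For $\Omega\in\mathcal B$ let $C(\Omega)$ be the interior of the cone generated by $\Omega$. Every regular cone in $\mathbb R^n$ is linearly isomorphic to some $C(\Omega)$.

We use two elementary properties of a convergent sequence $\Omega_m\to\Omega$ in $\mathcal B$.

(a) Every compact subset of $C(\Omega)$ lies in $C(\Omega_m)$ for all large $m$.

(b) If $z_m\to z$ and $x_m,\,z_m-x_m\in\overline{C(\Omega_m)}$, then $(x_m)$ is bounded, and its cluster points $x$ satisfy $x,\,z-x\in\overline{C(\Omega)}$.

A vertex of a $k$-dimensional polytope is *simple* if it lies on exactly $k$ edges. One simple vertex underlies the classical lower bound for barrier parameters [7]. For our purpose one is not enough, since $\delta(\mathbb R^n_{++})=1$. We obtain trees by truncating simple vertices repeatedly, at rapidly decreasing scales.

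**Proposition 5.1.** *For every $N\ge1$ there is an open dense set $\mathcal G_N\subset\mathcal B$ such that $C(\Omega)$ contains an $(n-1,N)$-tree for each $\Omega\in\mathcal G_N$.*

**Proof.** Put $k:=n-1$ and $\varepsilon:=k^{-N}\le1/2$. Simple polytopes are dense in $\mathcal B$. So it suffices to find, arbitrarily close to a given simple polytope $\Omega_0$, a body all of whose sufficiently near neighbours admit a tree. Let $v_\emptyset$ be a vertex of $\Omega_0$ and put $\varphi_\emptyset:=h$.

We perform steps $j=0,\dots,N$. At the start of step $j$ we have:

- a polytope $\Omega_j$ with distinct simple vertices $v_\sigma$, $|\sigma|=j$;
- linear functionals $\varphi_\sigma$, $|\sigma|\le j$, which are nonnegative on $\Omega_j$ and satisfy $\varphi_\sigma(v_\sigma)=1$ for $|\sigma|=j$;
- points $z_\pi$, $|\pi|<j$, such that $C(\Omega_j)$ contains the vectors
$$z_\pi,\qquad kz_\pi-z_\tau\quad(\pi\preceq\tau,\ |\tau|<j),\qquad kz_\pi-v_\sigma\quad(\pi\preceq\sigma,\ |\sigma|=j).\tag{13}$$

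For each $\sigma$ of length $j$, let $v_{\sigma1},\dots,v_{\sigma k}$ be the points at distance $\rho$ from $v_\sigma$ on the $k$ edges through $v_\sigma$. Cut off each $v_\sigma$ by the hyperplane through these points, and call the resulting polytope $\Omega_{j+1}$. For small $\rho>0$ the simplices $\Delta_\sigma:=\operatorname{conv}\{v_{\sigma1},\dots,v_{\sigma k}\}$ are disjoint facets of $\Omega_{j+1}$, and the $v_{\sigma i}$ are simple vertices.

We take $\rho$ so small that $|\varphi_\sigma-1|<\varepsilon$ on $\Delta_\sigma$. By (a), applied to small closed balls around the vectors (13), we may also assume that $C(\Omega_{j+1})$ contains these vectors and all the vectors
$$kz_\pi-v\qquad(v\in\Delta_\sigma,\ \pi\preceq\sigma,\ |\pi|<j=|\sigma|).\tag{14}$$

The vectors $v_\sigma,v_{\sigma1},\dots,v_{\sigma k}$ form a basis of $\mathbb R^n$. Let $\varphi_{\sigma i}$ be the coordinate functional of $v_{\sigma i}$ in this basis. It is nonnegative on $\Omega_j$, because every point of $\Omega_j$ has the form $v_\sigma+\sum_it_i(v_{\sigma i}-v_\sigma)$ with $t_i\ge0$. Also $\sum_i\varphi_{\sigma i}=1$ on $\Delta_\sigma$.

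Fix $e\in C(\Omega_{j+1})$ and put
$$b_\sigma:=\frac1k\sum_{i=1}^kv_{\sigma i},\qquad z_\sigma:=b_\sigma+\eta e\qquad(\eta>0).$$
Both $z_\sigma$ and $kz_\sigma-v_{\sigma i}=\sum_{m\ne i}v_{\sigma m}+k\eta e$ belong to $C(\Omega_{j+1})$. By (14), so does $kz_\pi-z_\sigma$ for $\pi\preceq\sigma$ when $\eta$ is small. Together with (14), this gives (13) for $j+1$. For small $\eta$ we also have
$$\tfrac12<\varphi_\sigma(z_\sigma)<2.\tag{15}$$

Suppose that $x$ and $b_\sigma-x$ lie in $\overline{C(\Omega_{j+1})}$. Since $\Delta_\sigma$ is a face, $x=tv$ with $v\in\Delta_\sigma$ and $0\le t\le1$. Then $\sum_i\varphi_{\sigma i}(x)-\varphi_\sigma(x)=t(1-\varphi_\sigma(v))<\varepsilon$. By (b), for small $\eta$ we therefore have
$$\sum_{i=1}^k\varphi_{\sigma i}(x)<\varphi_\sigma(x)+\varepsilon\qquad\text{whenever }x,\ z_\sigma-x\in\overline{C(\Omega_{j+1})}.\tag{16}$$
Fixing such an $\eta$ completes step $j$.

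The final polytope $\Omega:=\Omega_{N+1}$ can be made as close to $\Omega_0$ as we wish. The polytopes decrease, so (16) holds with $\Omega$ in place of $\Omega_{j+1}$. The inequalities (15) and (16) are strict and range over compact sets. They thus survive the addition of a small positive multiple of $h$ to every $\varphi_\sigma$, after which these functionals are strictly positive on $\Omega$.

Let $\Omega'\in\mathcal B$ be sufficiently close to $\Omega$. The $\varphi_\sigma$ are positive on $\Omega'$, so they are IPH on $C(\Omega')$. By (a) and (13), the points $z_\sigma$, $|\sigma|\le N$, lie in $C(\Omega')$ and satisfy (5). Condition (6) follows from (15), and (7) follows from (16) and (b). □

We can now state the main result.

**Theorem 5.2.** *Let $n\ge3$. Every regular cone $C\subset\mathbb R^n$ satisfies $\delta(C)\le n-1$. For every $\Omega$ in the dense $G_\delta$ subset $\mathcal G:=\bigcap_N\mathcal G_N$ of $\mathcal B$,*
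$$\delta(C(\Omega))=n-1.$$

**Proof.** The set $\mathcal G$ is dense by Baire's theorem. The upper bound is Theorem 3.3. The lower bound follows from Proposition 5.1 and Theorem 4.5. □

**Remark 5.3.** By a theorem of Klee [4], the strictly convex bodies with $C^1$ boundary form a residual subset of $\mathcal B$. Hence the value $n-1$ is attained by cones over such bodies, arbitrarily close to any given regular cone.

Large distortion also occurs for simple cones with the pointwise order.

**Example 5.4.** Let $C$ be the cone of $N\times k$ matrices with positive entries and equal row sums, ordered entrywise. It is a regular polyhedral cone of dimension $n=N(k-1)+1$. Let $h(x)$ be the common row sum of $x$.

For $\sigma=i_1\dots i_j$, let $b_\sigma$ be the matrix whose $m$-th row is the $i_m$-th unit vector for $m\le j$ and $(1/k,\dots,1/k)$ for $m>j$. Put
$$z_\sigma:=b_\sigma+k^{-N}b_\emptyset,\qquad\varphi_\emptyset:=h,\qquad\varphi_\sigma(x):=x_{j,i_j}\quad(j\ge1).$$
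Conditions (5) and (6) are immediate. The functional $\sum_i\varphi_{\sigma i}-\varphi_\sigma=h-\varphi_\sigma$ is increasing, vanishes at $b_\sigma$ and is at most $1$ at $b_\emptyset$. This gives (7).

Take $k=2^N$. Since $6(N+1)\le2^{N+4}$ and $k\le n\le Nk$, inequality (11) yields
$$\delta(C)\ge\frac k{64}\ge\frac n{64\log_2n}.$$

**Example 5.5.** Let $C$ be the cone of pairs $x=(x_1,x_2)$ of strictly positive continuous functions on $[0,1]$ such that $\int_0^1x_1=\int_0^1x_2$, with the pointwise order. Without the integral constraint this cone would have an exact duality, by Example 2.5. We show that $\delta(C)=+\infty$.

Given $k\ge2$, divide $[0,1]$ into equal intervals $I_1,\dots,I_k$. Choose continuous functions $\theta_i\ge0$ supported in $I_i$ with integral $1$, and let $\theta:=\frac1k\sum_i\theta_i$. Put
$$b_\emptyset:=(\theta,\theta),\qquad b_i:=(\theta_i,\theta),\qquad b_{ij}:=(\theta_i,\theta_j),\qquad z_\sigma:=b_\sigma+k^{-2}(1,1),$$
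$$\varphi_\emptyset(x):=\int_0^1x_1,\qquad\varphi_i(x):=\int_{I_i}x_1,\qquad\varphi_{ij}(x):=\int_{I_j}x_2.$$
Again (5) and (6) are immediate. For $|\sigma|<2$, the functional $\sum_i\varphi_{\sigma i}-\varphi_\sigma=\varphi_\emptyset-\varphi_\sigma$ is increasing and is at most $k^{-2}$ at $z_\sigma$. So this is a $(k,2)$-tree, and (11) gives $k\le18\,\delta(C)^6$ for every $k$. Thus $C$ has no duality of finite distortion with any additive cone.

## 6. Changes of variable

In this section we ask how nearly polar functions can be made ICR by a substitution. Here the optimal factor is attained with the ordinary dual cone as the second cone.

**Definition 6.1.** Let $a,b\in[1,+\infty)$. A bijection $J:C\to K$ between ordered cones is *$(a,b)$-reversing* if
$$d(x,y)\le a\,d(Jy,Jx),\qquad d(Jy,Jx)\le b\,d(x,y)\qquad(x,y\in C).\tag{17}$$

The next proposition interprets $a$. The constant $b$ has the same meaning for $J^{-1}$.

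**Proposition 6.2.** *A bijection $J:C\to K$ satisfies the first inequality in (17) if and only if for every $f\in\mathrm{ICR}(C)$ there exists $g\in\mathrm{ICR}(K)$ with $f^\nabla\le g\circ J\le af^\nabla$.*

**Proof.** That inequality is equivalent to $c(Jx,Jy)\le a\,c(y,x)$. If it holds, the ICR function $g(p):=\sup_yc(p,Jy)/f(y)$ satisfies $1/f\le g\circ J\le af^\nabla$. Conversely, let $g$ correspond to $f=d_y$, for which $f^\nabla(x)=c(y,x)$. Then $g(Jy)\ge1$, so (1) gives $c(Jx,Jy)\le g(Jx)\le a\,c(y,x)$. □

Let $C\subset\mathbb R^n$ be a regular cone and let $C^*$ be the interior of its dual cone. For $x\in C$ let $x^*$ be the centroid of $B_x:=\{p\in\overline{C^*}:\langle p,x\rangle=n\}$. Vinberg [12, Chapter I] proved that $x\mapsto x^*$ is a bijection from $C$ onto $C^*$.

By Minkowski's theorem on centroids (see [11]), $x^*-B_x\subset(n-1)(B_x-x^*)$. Thus $nx^*-p\in\overline{C^*}$ for all $p\in B_x$, and we obtain
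$$\langle x^*,x\rangle=n,\qquad\langle p,w\rangle\le\langle p,x\rangle\langle x^*,w\rangle\qquad(p\in\overline{C^*},\ w\in\overline C).\tag{18}$$
Relations of this kind are also standard for gradients of barrier functions [7]. They quickly give the first part of the next theorem. The second part shows that for a generic cone no other bijection, onto any additive cone, has a smaller $a$, however large $b$ is allowed to be.

**Theorem 6.3.**

1) *For every regular cone $C\subset\mathbb R^n$, Vinberg's map $C\to C^*$ is $(n-1,n-1)$-reversing.*

2) *Let $n\ge3$ and $\Omega\in\mathcal G$. If there is an $(a,b)$-reversing bijection from $C(\Omega)$ onto an additive cone, then $a\ge n-1$.*

**Proof.** *1)* By (18), $w\le\langle x^*,w\rangle x$ for all $w\in\overline C$. Let $w\in\partial C$ and $\mu:=u(w,x)$. Applying the same inequality to $\mu x-w$ gives
$$\big(\langle x^*,w\rangle-(n-1)\mu\big)x\le w.$$
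As $w\notin C$, the coefficient on the left is not positive. Hence
$$u(w,x)\le\langle x^*,w\rangle\le(n-1)\,u(w,x)\qquad(w\in\partial C,\ x\in C).$$
For $x,y\in C$ and $w\in\partial C$ it follows that
$$\langle y^*,w\rangle\le(n-1)\,u(w,y)\le(n-1)\,u(w,x)\,u(x,y)\le(n-1)\,u(x,y)\langle x^*,w\rangle.$$
Since $\overline C=\operatorname{conv}\partial C$, this means that $u(y^*,x^*)\le(n-1)u(x,y)$. The relations (18) are symmetric in $(C,x)$ and $(C^*,x^*)$, so also $u(x,y)\le(n-1)u(y^*,x^*)$. Taking maxima with $1$ gives (17).

*2)* Let $J$ be such a bijection and let $k:=n-1$. Given $N$, choose a $(k,N)$-tree in $C(\Omega)$ and put
$$p_\sigma:=Jz_\sigma,\qquad q_\tau:=\sum_{\sigma\preceq\tau}p_\sigma,\qquad x_\tau:=J^{-1}q_\tau.$$
By (5) and (17), $p_\sigma\le bkp_\tau$ for $\sigma\preceq\tau$. Additivity gives $p_\tau\le q_\tau\le(N+1)bkp_\tau$ and $q_\tau\le q_{\tau i}$. By (17) again,
$$x_\tau\le az_\tau,\qquad z_\tau\le(N+1)abk\,x_\tau,\qquad x_{\tau i}\le ax_\tau.$$
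So the points $y_\tau:=x_\tau/a$ satisfy (8) with $R=(N+1)a^2bk$. Lemma 4.2 yields
$$k^{N-1}\le6(N+1)\,b\,a^{N+2}.$$
Taking $N$-th roots and letting $N\to\infty$, we obtain $a\ge k$. □

**Remark 6.4.** The function $\log u$ is the Funk metric of the cone (see [8, 13]). Thus Vinberg's map reverses this metric with additive error at most $\log(n-1)$. For $\Omega\in\mathcal G$, no bijection from $C(\Omega)$ onto a regular cone has a smaller error. By [13], error zero occurs exactly for symmetric cones.

**Remark 6.5.** The transforms of Theorem 3.3 are conjugations with respect to a coupling function, in the multiplicative form of Moreau's scheme [6]. Theorem 5.2 shows that for a generic cone they are optimal among all dualities with additive cones, whether or not these come from a coupling. We do not know whether distortion $n-1$, in the sense of Definition 2.3, can always be attained with $K=C^*$.
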